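# OPTIMAL FINITE-SAMPLE BOUNDS FOR REPRESENTATION BALANCING IN OFFLINE MODEL-BASED RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee, Lee & Kim (2021) bound the error of model-based off-policy evaluation by an empirical objective, the model loss plus a kernel measure of imbalance, and a remainder of order $n^{-1/2}$. We show that the objective controls its own sampling variance, so that this remainder is usually too large. When the objective is multiplied by any fixed constant above one, the best remainder is $\Theta(1/n)$ for Laplace and Matérn kernels, $n^{-2/3}$ up to logarithms for the Gaussian kernel on $\mathbb R^d$, and $\Theta(n^{-1/2})$ for the linear kernel. It is $o(n^{-1/2})$ for every universal kernel on a compact space. More generally, for every bounded kernel we determine the best remainder as a function of $\log(1/\delta)/n$, up to constants independent of the kernel. The upper bounds allow adaptively collected data and non-invertible representations.

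## 1 INTRODUCTION

In offline reinforcement learning (RL), a policy must be evaluated from transitions that were logged under other policies. A model-based method fits the environment to the log and evaluates the policy in the fitted model. Its accuracy depends on the model error where the target policy goes, which may differ from where the data lie.

Representation balancing penalizes this mismatch in a learned feature space. The main theorem behind RepB-SDE (Lee et al., 2021, Theorem 4.3) has the form
$$\text{evaluation error}\ \le\ \widehat S+O\Big(B\sqrt{\log(1/\delta)/n}\Big),$$
where $\widehat S$ is the empirical loss plus $B$ times the empirical imbalance, and $B$ is a kernel norm. The remainder stays the same however small $\widehat S$ becomes. If the model is selected among $N$ candidates, it grows to $B\sqrt{\log N/n}$.

We show that a small $\widehat S$ forces a small remainder. The sampling error comes from the one-step fluctuations of the cumulative model loss $f$. A small loss makes $f$ nearly a martingale along the logged transitions. A martingale with large fluctuations spreads its distribution out, whereas a small imbalance says that the distribution hardly moves. How well the kernel detects this spreading determines the rate.

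We measure this by a modulus of the kernel and prove an error bound in terms of it (Theorem 4.2). We then prove a matching lower bound for every bounded kernel (Theorem 4.3) and compute the rates for standard kernels (Section 5). For example, with the Laplace kernel in any dimension, the hypotheses of Lee et al. give
$$\text{evaluation error}\ \le\ 2\widehat S+69B\log(1/\delta)/n .$$

## 2 RELATED WORK

**Learning balanced representations** Bounds that add an integral probability metric (IPM) to a training loss were developed for causal inference by Shalit et al. (2017), and extended to weighted samples by Johansson et al. (2022). Liu et al. (2018) carried them to finite-horizon MDPs. Lee et al. (2021) treated discounted occupancies using the change of variables of Nachum et al. (2019). The sampling terms in these works decay no faster than $n^{-1/2}$. Non-invertible representations are studied by Clivio et al. (2024), among others.

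**Data-dependent bounds for off-policy evaluation** Feng et al. (2021) use martingale concentration to obtain kernel confidence intervals from arbitrarily dependent data, and we adopt their data model. Li & Jiang (2026) bound the error of a reweighting estimator by an empirical imbalance plus a sampling term, applying concentration to one function only. Both sampling terms are of Hoeffding type and do not shrink with the imbalance. In our setting these two ideas give the $\sqrt{u/2}$ branch of Theorem 4.2, which we do not claim as new. The other branch and the lower bounds are, to our knowledge, new.

**Fast rates and martingale transport** Remainders that shrink with the empirical loss are known as optimistic rates (Srebro et al., 2010). Fixed-point descriptions of rates are standard in learning theory (Bartlett et al., 2005). Bounding variances through the square of a value function is familiar in RL (Azar et al., 2013), where the squares telescope along trajectories of the policy. Here the measured imbalance has to replace that telescoping. Our modulus is the value of a martingale transport problem (Beiglböck et al., 2013), with the martingale constraint relaxed as in Guo & Obłój (2019). Jourdain & Margheriti (2022) study related inequalities for the Wasserstein distance.

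## 3 PRELIMINARIES

Let $M=\langle\mathcal S,\mathcal A,T,R,d_0,\gamma\rangle$ be an MDP with rewards in $[0,r_{\max}]$, and let $\pi$ be a target policy. Write $x=(s,a)$. Let $P$ be the transition kernel on state-action pairs under $\pi$, and let $p_0$ be the law of the first pair. The discounted stationary distribution is $d^\pi=(1-\gamma)\sum_t\gamma^tp_0P^t$, and $R^\pi$ is the mean reward under $d^\pi$.

A model $\widehat M$ replaces $(T,R)$ by $(\widehat T,\widehat R)$ and has value $\widehat R^\pi$. Its pointwise, cumulative and on-policy losses are
$$\mathcal E(x)=r_{\max}D_{TV}\big(R(x),\widehat R(x)\big)+\frac{\gamma r_{\max}}{1-\gamma}D_{TV}\big(T(x),\widehat T(x)\big),$$
$$f=\sum_{t\ge0}\gamma^tP^t\mathcal E,\qquad \theta=\mathbb E_{d^\pi}[\mathcal E]=(1-\gamma)\,p_0f .$$

**Representation** Let $k$ be a bounded, measurable, non-constant kernel on $\mathcal Z$ with reproducing kernel Hilbert space $\mathcal H_k$. Put $k_z=k(z,\cdot)$ and $\bar k=\sup_zk(z,z)$. Unless stated otherwise, we rescale $k$ so that
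$$\sup_{z,z'}\|k_z-k_{z'}\|=1 .$$
This multiplies norms and divides imbalances by the same number, so their product is unchanged.

**Assumption 1.** *There are a measurable map $\phi:\mathcal S\times\mathcal A\to\mathcal Z$, constants $B>0$ and $b\in\mathbb R$, and $g\in\mathcal H_k$ with $\|g\|\le1$, such that $f=b+B\,g\circ\phi$.*

Lee et al. assume this with $\phi$ bijective, $k$ universal and $b=0$.

**Offline data** Each logged transition is completed by drawing the next action from $\pi$, which gives a pair $(x_i,x_i')$. We also draw an initial pair $x_i^0$.

**Assumption 2.** *There is a filtration $(\mathcal F_i)$ such that $x_i$ is $\mathcal F_{i-1}$-measurable and $x_i',x_i^0$ are $\mathcal F_i$-measurable. Given $\mathcal F_{i-1}$, the laws of $x_i'$ and $x_i^0$ are $P(x_i,\cdot)$ and $p_0$.*

This covers i.i.d. transitions, a single trajectory, and adaptive logging. Let $z_i,z_i',z_i^0$ be the images under $\phi$, and define
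$$\psi_i=\gamma k_{z_i'}+(1-\gamma)k_{z_i^0}-k_{z_i},\qquad \widehat{\rm IPM}=\Big\|\frac1n\sum_i\psi_i\Big\|,$$
$$\widehat L=\frac1n\sum_i\mathcal E(x_i),\qquad \widehat S=\widehat L+B\,\widehat{\rm IPM},\qquad u=\frac{\log(1/\delta)}n .$$
Here $\widehat{\rm IPM}$ is exactly the estimator of Lee et al. For i.i.d. data, their theorem states that with probability $1-2\delta$,
$$|R^\pi-\widehat R^\pi|\le\widehat S+\|\mathcal E\|_\infty\sqrt{u/2}+B\sqrt{\bar k/n}\,\Big(4+\sqrt{8\log(3/\delta)}\Big).\tag{1}$$

## 4 REPRESENTATION BALANCING WITH OPTIMAL REMAINDERS

### 4.1 A SELF-BOUNDING GENERALIZATION ERROR BOUND

We begin with the simulation lemma (Kearns & Singh, 2002). All proofs are in Appendix A.

**Lemma 4.1.** $|R^\pi-\widehat R^\pi|\le\theta$.

Lee et al. print the coefficients of the loss as $2(1-\gamma)$ and $2\gamma r_{\max}$, which are too small for this lemma. With one state, $\gamma=0.9$, true reward $0$ and model reward $1$, the error is $1$ and their loss is $0.2$. We therefore read Eq. (1) with the loss of Section 3. The rest of their proof is unaffected.

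To bound $\theta$, we ask how much a function in $\mathcal H_k$ can fluctuate in one step while both its drift and the imbalance remain small. For $\|g\|\le1$ and a finitely supported random pair $(X,Y)$ in $\mathcal Z^2$, put
$$V=\mathbb E\big[(g(Y)-g(X))^2\big],\qquad {\rm drift}=\mathbb E\big|\mathbb E[g(Y)-g(X)\mid X]\big|,\qquad {\rm gap}=\|\mathbb Ek_Y-\mathbb Ek_X\| .$$
The *martingale modulus* of the kernel is the supremum, over all such $g$ and $(X,Y)$,
$$\omega_k(t)=\sup\{V:\ {\rm drift}\le t,\ {\rm gap}\le t\}.$$
Its *critical radius* $\rho_k(u)$ is the unique positive solution of
$$\rho^2=u\,\omega_k(\rho).\tag{2}$$
Both depend on the kernel alone. Lemma A.3 shows that $u\le\rho_k(u)\le\sqrt u$ for $u\le1$.

**Theorem 4.2.** *Fix $\widehat M$, $\phi$ and $\pi$. Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$|R^\pi-\widehat R^\pi|\le\theta\le\widehat S+B\min\Big\{\sqrt{u/2},\ 4\sqrt{u\,\omega_k(\theta/B)}\Big\}.\tag{3}$$
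*On the same event, for every $c>1$,*
$$\theta\ \le\ \widehat S+4\sqrt{B\rho_k(u)\,\widehat S}+16B\rho_k(u)\ \le\ c\,\widehat S+\Big(16+\frac4{c-1}\Big)B\rho_k(u).\tag{4}$$
*More generally, let $w_i\in[0,1]$ be $\mathcal F_{i-1}$-measurable weights and fix $m>0$. Use $w$-weighted averages in $\widehat L$ and $\widehat{\rm IPM}$, and set $u=\log(1/\delta)/m$. Then with probability at least $1-\delta$, either $\sum_iw_i<m$ or Eqs. (3) and (4) hold.*

**Detailed comparison to RepB-SDE** Our scaling gives $\bar k\ge1/4$. The remainder in Eq. (3) is therefore always less than half of that in Eq. (1), with the same coefficient on $\widehat S$ and under weaker assumptions.

The improvement in order occurs when $\widehat S/B$ is small, which is the regime that training aims for. Weights make a small imbalance attainable under any bounded shift. Indeed, if $d^\pi\le Cd^{\mathcal D}$ for the data distribution $d^{\mathcal D}$, the weight $w=d^\pi/(Cd^{\mathcal D})$ satisfies $\mathbb E[w(x_i)\psi_i]=0$.

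### 4.2 OPTIMALITY FOR EVERY KERNEL

Let ${\rm Rem}_k(n,\delta,c)$ be the infimum of the numbers $a$ such that
$$\Pr\big\{|R^\pi-\widehat R^\pi|>c\,\widehat S+Ba\big\}\le\delta$$
for every instance satisfying Assumptions 1 and 2. As in Eq. (1), the same number must serve for all discount factors.

**Theorem 4.3.** *Let $k$ be any kernel as in Section 3, and let $c>1$ and $u\le1$.*

*(a) $u/2\le{\rm Rem}_k(n,\delta,c)\le\big(16+\frac4{c-1}\big)\rho_k(u)$.*

*(b) If $\sqrt n\,\rho_k(u)\ge20000c^2$, then ${\rm Rem}_k(n,\delta,c)\ge\rho_k(u)/(1000c)$. The lower bounds in (a) and (b) use finite MDPs, i.i.d. data and injective representations.*

*(c) Suppose the condition in (b) holds with $\delta=1/N$ for an integer $N$. There is an MDP with i.i.d. data and $N$ candidate pairs $(\widehat M_j,\phi_j)$, each with $B=1$, such that with probability at least $1-1/e$ the candidate with the smallest $\widehat S$ has error above $c\,\widehat S+\rho_k(u)/(1000c)$.*

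For fixed $u$, the condition in (b) holds for all large $n$. Hence $\rho_k$ is the smallest valid remainder that is a function of $u$, up to factors depending only on $c$. Part (c) shows that this remainder is incurred with constant probability when the representation is selected on the data.

### 4.3 LEARNED REPRESENTATIONS AND LONG EPISODES

The statistic $\widehat{\rm IPM}$ has sampling noise of its own. We give two settings in which the whole bound improves after this noise is counted.

**Model selection** Suppose the triples $(x_i,x_i',x_i^0)$ are i.i.d. Consider $N$ candidates satisfying Assumption 1 with $B_j\le\bar B$. Let
$$S^*=\min_j\Big\{\mathbb E_{d^{\mathcal D}}[\mathcal E_j]+B_j\big\|\mathbb E\psi_1^{(j)}\big\|\Big\}$$
be the best population objective.

**Corollary 4.4.** *With probability at least $1-2\delta$, the candidate minimizing $\widehat S$ satisfies*
$$|R^\pi-\widehat R^\pi|\le2S^*+2\bar B\,\frac{1+\sqrt{8\log(1/\delta)}}{\sqrt n}+20\bar B\,\rho_k\Big(\frac{\log(N/\delta)}n\Big).$$

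For Laplace and Matérn kernels, $\rho_k(u)=O(u)$ by Proposition 5.1. At fixed $\delta$, the statistical cost is then $O(n^{-1/2}+\log N/n)$, compared with $\sqrt{\log N/n}$ from Eq. (1).

**Episodic data** Suppose the log consists of episodes that restart from $d_0$ with probability $1-\gamma$ at each step. Suppose also that logged actions have the same representation as the actions of $\pi$. The vectors $\psi_i+k_{z_i}-k_{z_{i+1}}$ are then martingale differences. Their norm is at most $1-\gamma$ when the episode continues and at most $1$ when it restarts. Telescoping gives
$$\mathbb E\,\widehat{\rm IPM}\le\sqrt{2(1-\gamma)/n}+1/n .$$
For the same kernels, the terms on the right of Eq. (4) other than $c\widehat L$ thus have mean $O\big(B\sqrt{(1-\gamma)/n}+Bu\big)$. In Eq. (1) they are at least $2B/\sqrt n$. For large $n$, the gain is the square root of the horizon.

## 5 RATES FOR COMMON KERNELS

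**Proposition 5.1.**

*(a) If $\|g^2\|\le A\|g\|^2$ for all $g\in\mathcal H_k$, then $\rho_k(u)\le(A+2\sqrt{\bar k})\,u$. This applies to Laplace and Matérn kernels on any subset of $\mathbb R^d$.*

*(b) If $\mathcal Z$ is a compact metric space, $k$ is continuous and $\mathcal H_k$ is dense in $C(\mathcal Z)$, then $\rho_k(u)=o(\sqrt u)$ as $u\to0$.*

*(c) For the Gaussian kernel on $\mathbb R^d$, there is a constant $C_d$ such that for all small $u$,*
$$C_d^{-1}u^{2/3}\log^{-5/3}(1/u)\le\rho_k(u)\le C_d\,u^{2/3}\log^{d/6}(1/u).$$

*(d) For the linear kernel on a bounded convex set, $\rho_k(u)\ge\sqrt u/2$.*

At a fixed confidence level, the Gaussian kernel does not meet the condition of Theorem 4.3(b). A separate construction with adaptive logging covers this case.

**Theorem 5.2.** *For each $c>1$ there is $\delta_0>0$ such that, for fixed $\delta\le\delta_0$ and $n\to\infty$, the following rates hold.*

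| Kernel | ${\rm Rem}_k(n,\delta,c)$ |
|---|---|
| Laplace or Matérn | $\Theta(n^{-1})$ |
| Gaussian on $\mathbb R^d$ | $n^{-2/3}$ up to powers of $\log n$ |
| Universal on a compact space | $o(n^{-1/2})$ |
| Linear on a bounded convex set | $\Theta(n^{-1/2})$ |

A fast rate can also be obtained from any kernel by strengthening the imbalance penalty. In the next statement, kernels are not rescaled and $B$ is measured in the original $\mathcal H_k$.

**Corollary 5.3.** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-\delta$.*

*(a) For $k(z,z')=e^{-|z-z'|/\sigma}$ in any dimension, $|R^\pi-\widehat R^\pi|\le2\widehat S+69Bu$.*

*(b) For any $k$ with $\bar k\le1$, let $\widehat{\rm IPM}_*$ be the imbalance computed with $k_*=\sum_{j\ge1}k^j/j^2$. Then*
$$|R^\pi-\widehat R^\pi|\le2\big(\widehat L+B\,\widehat{\rm IPM}_*\big)+105Bu .$$

## 6 CONCLUSION AND FUTURE WORK

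The remainder of the representation balancing bound is governed by the martingale modulus of the kernel. Depending on the kernel, its optimal order lies between $1/n$ and $n^{-1/2}$.

Our optimality statements concern bounds of the form $c\widehat S+Ba$ that hold for all discount factors. They are not minimax statements over all estimators, and the hard instances have long horizons. As in Lee et al., $\widehat S$ contains the true model loss and the norm $B$, which an algorithm must bound or replace by surrogates. The best remainder for a fixed discount factor remains open, as does a characterization for all kernels at fixed $\delta$.

## A PROOFS

We write $\omega=\omega_k$, $\rho=\rho_k(u)$ and $\Delta(z,z')=g(z')-g(z)$. Besides the inequalities of Hoeffding and McDiarmid, we use two classical results.

**Theorem A.1** (Fan, 1953). *Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal C$ be a convex set. If $F:\mathcal K\times\mathcal C\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_{\mathcal K}\sup_{\mathcal C}F=\sup_{\mathcal C}\min_{\mathcal K}F$.*

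**Theorem A.2** (Aronszajn, 1950). *We have $\|g^2\|_{\mathcal H_{k^2}}\le\|g\|_{\mathcal H_k}^2$. If $A^2k_1-k_2$ is positive semidefinite, then $\mathcal H_{k_2}\subseteq\mathcal H_{k_1}$ and $\|\cdot\|_{\mathcal H_{k_1}}\le A\|\cdot\|_{\mathcal H_{k_2}}$.*

### A.1 UPPER BOUNDS

**Proof of Lemma 4.1.** Let $r,\hat r$ be the mean rewards, and let $\widehat V\in[0,r_{\max}/(1-\gamma)]$ be the value function of the model. Integrate the Bellman equation of the model against $d^\pi=(1-\gamma)p_0+\gamma d^\pi P$. This gives
$$R^\pi-\widehat R^\pi=\mathbb E_{d^\pi}\big[r-\hat r+\gamma(T-\widehat T)\widehat V\big].$$
The integrand is at most $\mathcal E$ in absolute value. ∎

**Lemma A.3.** *On $(0,\infty)$, $\omega(t)$ is nondecreasing, $\omega(t)/t$ is nonincreasing, and $\min(t,1)\le\omega(t)\le1$. Eq. (2) has a unique positive solution, which lies in $[u,\sqrt u]$ when $u\le1$.*

*Proof.* Monotonicity is clear, and $|\Delta|\le1$ gives $\omega\le1$. Replacing $(X,Y)$ by $(X,X)$ with probability $1-s$ multiplies $V$, drift and gap by $s$. We call this *thinning*. It shows that $\omega(st)\ge s\,\omega(t)$ for $s\le1$.

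Take a deterministic pair with $\|k_Y-k_X\|$ close to $1$, and $g$ proportional to $k_Y-k_X$. This gives $\omega(1)=1$, hence $\omega(t)\ge\min(t,1)$.

The two monotonicity properties make $\omega$ continuous. So $t^2/\omega(t)$ increases strictly and continuously from $0$ to $\infty$. It lies between $t^2$ and $t$ for $t\le1$, which proves the last claim. ∎

The next lemma turns the modulus into a pointwise inequality, which can be applied to any dataset.

**Lemma A.4.** *Let $\|g\|\le1$, $t>0$ and $\Lambda=\omega(t)/t$. There are a measurable $\beta:\mathcal Z\to[-\Lambda,\Lambda]$ and $h\in\mathcal H_k$ with $\|h\|\le\Lambda$ such that, for all $z,z'$,*
$$\Delta(z,z')^2+\beta(z)\Delta(z,z')\le h(z')-h(z)+\omega(t).\tag{5}$$

*Proof.* Let $\mathcal C$ be the set of finitely supported laws $J$ on $\mathcal Z^2$. Let $\mathcal K=[-\Lambda,\Lambda]^{\mathcal Z}\times\{\|h\|\le\Lambda\}$, which is compact in the product and weak topologies. Define
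$$F\big((\beta,h),J\big)=\mathbb E_J\big[\Delta(X,Y)^2+\beta(X)\Delta(X,Y)-h(Y)+h(X)\big].$$
For each $J$, we have $\min_{\mathcal K}F=V-\Lambda({\rm drift}+{\rm gap})$. Lemma A.3 gives $V\le\Lambda\max(t,{\rm drift},{\rm gap})$, so this minimum is at most $\omega(t)$. By Theorem A.1, one pair $(\beta,h)$ has $F\le\omega(t)$ for all $J$. Taking point masses gives Eq. (5).

It remains to make $\beta$ measurable. Fix $h$, and consider the triples $(y,e,\beta)\in\mathbb R^2\times[-\Lambda,\Lambda]$ satisfying
$$(g(z')-y)^2+\beta\,(g(z')-y)\le h(z')-e+\omega(t)\quad\text{for all }z'.$$
They form a closed set, so the least admissible $\beta$ is a lower semicontinuous function of $(y,e)$ on a closed domain. Evaluate this function at $(g(z),h(z))$. ∎

**Proof of Theorem 4.2.** We prove the weighted statement; the unweighted one has $w_i=1$ and $m=n$. Dividing the loss by $B$, assume $B=1$. Put $W=\sum_iw_i$, $\langle a\rangle=\sum_iw_ia_i/W$ and $\mathcal E_i=\mathcal E(x_i)$, and define
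$$D_i=\langle g,\psi_i\rangle_{\mathcal H_k}=\gamma\Delta(z_i,z_i')+(1-\gamma)\Delta(z_i,z_i^0).$$
Then $|D_i|\le1$ and $\langle D\rangle\le\widehat{\rm IPM}$. Since $f-\gamma Pf=\mathcal E$ and the constant $b$ cancels,
$$\mathbb E[D_i\mid\mathcal F_{i-1}]=\theta-\mathcal E_i.\tag{6}$$
Both terms of the minimum in Eq. (3) are deterministic. It therefore suffices to prove the bound for the smaller one.

*First term.* Given $\mathcal F_{i-1}$, $D_i$ lies in an interval of length $1$. By Hoeffding's lemma and $w_i^2\le w_i$,
$$\mathbb E\exp\Big(\lambda\sum_iw_i(\theta-\mathcal E_i-D_i)-\lambda^2W/8\Big)\le1 .$$
By Markov's inequality, with probability at least $1-\delta$, $W\ge m$ implies $\theta-\widehat S\le\lambda/8+u/\lambda$. Take $\lambda=\sqrt{8u}$.

*Second term.* Write $\bar\omega=\omega(\theta)$. If this term is the smaller one, then $\bar\omega<1$, so $\theta\le\bar\omega$ by Lemma A.3. We may assume $\theta>4\sqrt{u\bar\omega}$, since otherwise the claim is trivial. Apply Lemma A.4 with $t=\theta$, so that $\Lambda=\bar\omega/\theta\ge1$. Put $\beta_i=\beta(z_i)$ and
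$$\lambda=\tfrac12\sqrt{u/\bar\omega},\qquad\lambda_i=\lambda w_i(1+\lambda\beta_i).$$
Then $\lambda\le\lambda\Lambda<1/8$. The $\lambda_i$ are predictable, lie in $[0,9/64]$, and satisfy $\frac23\lambda_i^2\le\lambda^2w_i$.

For $|y|\le1/3$, the series of $\log(1-y)$ gives $e^{-y-2y^2/3}\le1-y$, an inequality of the kind used by Cesa-Bianchi et al. (2007). With Eq. (6), it yields
$$\mathbb E\big[e^{-\lambda_iD_i-\lambda^2w_iD_i^2}\mid\mathcal F_{i-1}\big]\le1-\lambda_i(\theta-\mathcal E_i)\le e^{-\lambda_i(\theta-\mathcal E_i)} .$$
Hence, with probability at least $1-\delta$,
$$\sum_i\lambda_i(\theta-\mathcal E_i)\le\sum_i\big(\lambda_iD_i+\lambda^2w_iD_i^2\big)+\log(1/\delta).$$
When $W\ge m$, dividing by $\lambda W$ gives
$$\theta-\widehat L+\lambda\langle\beta(\theta-\mathcal E)\rangle\le\langle D\rangle+\lambda\langle D^2+\beta D\rangle+u/\lambda .\tag{7}$$

By convexity of the square and Eq. (5),
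$$D_i^2+\beta_iD_i\le\langle h,\psi_i\rangle_{\mathcal H_k}+\bar\omega,\qquad\text{so}\qquad\langle D^2+\beta D\rangle\le\Lambda\,\widehat{\rm IPM}+\bar\omega .$$
Since $\mathcal E\ge0$, we also have $|\langle\beta(\theta-\mathcal E)\rangle|\le\Lambda(\theta+\widehat L)$. Thus Eq. (7) implies
$$\theta-\widehat S\le\lambda\big(\Lambda\theta+\Lambda\widehat S+\bar\omega\big)+u/\lambda .$$
If $\widehat S\le\theta$, the right side is at most $3\lambda\bar\omega+u/\lambda=3.5\sqrt{u\bar\omega}$. If $\widehat S>\theta$, there is nothing to prove. This establishes Eq. (3).

*Eq. (4).* We may assume $\theta\ge\rho$. Lemma A.3 then gives $u\,\omega(\theta)\le\rho\theta$, so $\theta\le\widehat S+4\sqrt{\rho\theta}$. Solving the quadratic gives $\sqrt\theta\le4\sqrt\rho+\widehat S^{1/2}$, and substituting this back proves the first inequality. The second follows from $4(\rho\widehat S)^{1/2}\le(c-1)\widehat S+4\rho/(c-1)$. ∎

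**Proof of Corollary 4.4.** Apply Eq. (4) to each candidate with $c=2$ and failure probability $\delta/N$. It remains to bound $\widehat S$ for a candidate attaining $S^*$.

Since $\|\psi_i\|\le1$, this candidate has $\mathbb E\widehat S\le S^*+\bar B/\sqrt n$. By Eq. (6), $|\theta-\mathcal E|\le\bar B$, so replacing one sample changes $\widehat S$ by at most $4\bar B/n$. McDiarmid's inequality gives $\widehat S\le\mathbb E\widehat S+\bar B\sqrt{8\log(1/\delta)/n}$ with probability at least $1-\delta$. ∎

### A.2 LOWER BOUNDS

We first turn a Markov chain into an evaluation problem.

**Lemma A.5.** *Let $P$ be a Markov kernel on a finite set $\mathcal X$, let $\phi:\mathcal X\to\mathcal Z$, and let $G=g\circ\phi$ with $\|g\|\le1$. Suppose $\theta_0>0$ and*
$$e:=\theta_0-(PG-G)\ge0 .$$
*For any $p_0$ and any $\epsilon\in(0,1)$, there are a one-action MDP with transitions $P$ and $\gamma=1-\epsilon$, and a model, such that:*

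- *Assumption 1 holds with $B=1$ and $b=1+\theta_0/\epsilon-p_0G$;*
- *$e\le\mathcal E\le e+2\epsilon$;*
- *$|R^\pi-\widehat R^\pi|=\theta_0+\epsilon$.*

*Proof.* Put $\mathcal E=e+\epsilon(1+PG-p_0G)$, which lies between $e$ and $e+2\epsilon$. Choose $r_{\max}>\max\mathcal E$. Let $\widehat T=T$, and let the true reward be $0$. Let the model reward be $r_{\max}$ with probability $\mathcal E(x)/r_{\max}$, and $0$ otherwise. The pointwise loss is then $\mathcal E$, and the evaluation error equals $\theta$.

Direct substitution shows that $G+b$ solves $f-\gamma Pf=\mathcal E$. Hence $f=G+b$ and $\theta=\epsilon\,p_0f=\theta_0+\epsilon$. ∎

**Proof of Theorem 4.3.** In (a) and (b), $\mathcal X\subseteq\mathcal Z$ and $\phi$ is the inclusion.

*(a)* The upper bound is Eq. (4). For the lower bound, choose $z,z'$ and $g$ with $\Delta(z,z')$ close to $1$. Let the chain move from $z$ to the absorbing state $z'$ with probability $p<1-e^{-u}$, and stay at $z$ otherwise. Put $\theta_0=p\Delta(z,z')$. Then $e\ge0$ and $e(z)=0$. Since $1-e^{-u}>u/2$, we can arrange $\theta_0\ge u/2$.

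Let all $x_i$ and $x_i^0$ equal $z$. With probability $(1-p)^n>\delta$, no transition leaves $z$. On this event $\widehat{\rm IPM}=0$ and $\widehat S\le2\epsilon$. Let $\epsilon\to0$.

*(b)* Put $K=40c$. We construct an instance of Lemma A.5, with $\epsilon=\theta_0/(8c)$, such that
$$\theta_0\ge\frac{\rho}{12K}\qquad\text{and}\qquad\Pr\Big\{\widehat S\le\frac{\theta_0}{2c}\Big\}>\delta .\tag{8}$$
This suffices, since on that event the error exceeds $c\widehat S+\theta_0/2$. If $\rho<4Ku$, the instance from (a) satisfies Eq. (8). So assume $\rho\ge4Ku$.

*Step 1: a pair with large variance.* Lemma A.3 gives $\omega(\rho/K)\ge\rho^2/(Ku)$. After thinning, there are $g$ and a law $J$ on a finite set $\mathcal X^2$ with
$$V=\frac{\rho^2}{2Ku},\qquad{\rm drift}\le\frac\rho K,\qquad{\rm gap}\le\frac\rho K .$$
Let $a(z)$, $d(z)$ and $v(z)$ be the sums over $z'$ of $J$, $J\Delta$ and $J\Delta^2$. Then $\sum a=1$, $\sum|d|={\rm drift}$, $\sum v=V$ and $d^2\le av$.

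*Step 2: the chain.* Set
$$\lambda=\frac\rho V=\frac{2Ku}\rho\le\frac12,\qquad s=\frac1{12K},\qquad\theta_0=\frac{s(\rho+{\rm drift})}{1-3s}\ge s\rho,$$
$$\mu(z)=s\Big(3a(z)+\frac{|d(z)|+\lambda v(z)}{\theta_0}\Big).$$
The choice of $\theta_0$ makes $\mu$ a probability distribution. Define two laws on $\mathcal X^2$ by
$$\mathsf Q(z,z')=sJ(z,z'),\qquad\mathsf P(z,z')=sJ(z,z')\big(1+\lambda\Delta(z,z')\big)\qquad(z\ne z'),$$
with diagonal entries chosen so that both first marginals equal $\mu$. The off-diagonal row sums are at most $\frac32sa(z)$, so the diagonal entries are at least $\frac32sa(z)$.

Let $P$ be the conditional kernel of $\mathsf P$, with states of zero $\mu$-mass absorbing. Where $\mu>0$,
$$PG-G=s(d+\lambda v)/\mu\le\theta_0 .$$
So Lemma A.5 applies. Take $p_0=\mu$, and draw the data i.i.d. from $\mathsf P\otimes\mu$.

*Step 3: the objective is small under $\mathsf Q$.* We have
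$$\mathbb E_\mu e=\theta_0-s\rho-s\sum d\le3s\theta_0+2s\cdot{\rm drift}\le3\theta_0/K .$$
If the data are drawn from $\mathsf Q\otimes\mu$ instead, then $\|\mathbb E\psi_i\|=\gamma s\cdot{\rm gap}\le\theta_0/K$. The hypothesis of (b) gives $n^{-1/2}\le s\rho/K\le\theta_0/K$, so $\mathbb E\,\widehat{\rm IPM}\le2\theta_0/K$. By Markov's inequality, the event
$$\Omega=\Big\{\frac1n\sum_ie(x_i)+\widehat{\rm IPM}\le\frac{10\theta_0}K\Big\}$$
has probability at least $1/2$ under this law. On $\Omega$, we have $\widehat S\le10\theta_0/K+2\epsilon=\theta_0/(2c)$.

*Step 4: change of measure.* The diagonal entries of $\mathsf Q$ and $\mathsf P$ differ by $s\lambda d(z)$. Therefore
$$\chi^2(\mathsf Q\|\mathsf P)\le2s\lambda^2V+\tfrac23s\lambda^2\sum_{a>0}d^2/a\le3s\lambda^2V=u/2 .$$
By Cauchy–Schwarz, the true probability of $\Omega$ is at least $\frac14(1+\chi^2)^{-n}\ge\frac14e^{-nu/2}$. This exceeds $\delta=e^{-nu}$, because $nu\ge n\rho^2>3$. Eq. (8) follows.

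*(c)* Run $N$ independent copies of the chain and data satisfying Eq. (8) as the coordinates of one MDP with zero reward. Let $\phi_j$ be the $j$-th coordinate, and let model $j$ use the reward of Lemma A.5 on that coordinate.

All models have error $\theta_0+\epsilon$, and their objectives are independent. With probability at least $1-(1-1/N)^N\ge1-1/e$, the smallest objective is at most $\theta_0/(2c)$. ∎

*Remark.* If $1\in\mathcal H_k$, these lower bounds persist under the original requirement $b=0$, with constants depending on $c$ and $k$. Indeed, when $\epsilon=\theta_0/(8c)$ we have $\|g+b\|\le B':=1+(8c+1+\sqrt{\bar k})\|1\|$. Run the same proof with $B=B'$ and $K=40cB'$.

### A.3 SPECIFIC KERNELS

The Gaussian lower bounds use two interlaced grids that the kernel can barely distinguish. Constants below absorb the bandwidth and the rescaling of $k$.

**Lemma A.6.** *Let $k$ be the Gaussian kernel on $\mathbb R^d$ and let $\xi$ be large. Put $q=\lceil\xi^4\rceil$ and $\ell=\pi/(2\xi)$, and take the points $y_j=j\ell$, $|j|\le q$, on the first axis. Give $y_j$ mass $4^{-q}\binom{2q}{q+j}$, and let $\mu_{\rm ev},\mu_{\rm od}$ be this law conditioned on the parity of $j$. Then*
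$$\|\mathbb E_{\mu_{\rm ev}}k_z-\mathbb E_{\mu_{\rm od}}k_z\|=O(e^{-\xi^2}).$$
*Moreover, there are $\alpha\asymp\xi^{-5/2}e^{-\xi^2/4}$ and an odd function $g$ with $\|g\|\le1$ such that $g(y_j)=0$ for even $j$, and $|g(y_j)-\alpha\sin(j\pi/2)|\le e^{-\xi^2}$ for all $|j|\le q$.*

*Proof.* Take $k(z,z')=e^{-|z-z'|^2/2}$. It suffices to treat $d=1$, since multiplying $g$ by $e^{-(z_2^2+\dots+z_d^2)/2}$ preserves its norm. Let $\zeta\sim N(0,1)$.

The Fourier transform of $\mu_{\rm ev}-\mu_{\rm od}$ at $v$ is $2\sin^{2q}(v\ell/2)$. The squared distance is therefore $4\,\mathbb E\sin^{4q}(\zeta\ell/2)$. The range $|\zeta|>2\xi$ contributes $O(e^{-2\xi^2})$. For $|\zeta|=2\xi-y$ with $0\le y\le2\xi$, the bound $q\ell^2\ge2\xi^2$ gives
$$\sin^{4q}(\zeta\ell/2)=\cos^{4q}(y\ell/2)\le e^{-\xi^2y^2}.$$
Also $\zeta^2/2+\xi^2y^2\ge2\xi^2-1+(\xi y-1)^2$. So this range contributes $O(e^{-2\xi^2})$ as well.

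Next let $L=q\ell+2\xi^2=O(\xi^3)$, and define
$$\chi(z)=\Pr\{|z+\xi\zeta|\le L\},\qquad g(z)=\alpha\,\chi(z)\sin(\xi z).$$
On $|z|\le q\ell$ we have $0\le1-\chi\le2e^{-2\xi^2}$, which gives the stated values of $g$. The Fourier transform of $\chi$ is at most $2Le^{-\xi^2v^2/2}$ in modulus. Hence
$$\|g\|^2=C\int|\hat g(v)|^2e^{v^2/2}\,dv\le C'\alpha^2L^2\int e^{-\xi^2y^2+(\xi+y)^2/2}\,dy\le C''\alpha^2\xi^5e^{\xi^2/2}.$$
Choose $\alpha$ so that the last expression equals $1$. ∎

**Proof of Proposition 5.1.** Let $\nu={\rm law}(Y)-{\rm law}(X)$. Expanding the square gives
$$V=\nu(g^2)-2\,\mathbb E\big[g(X)\Delta(X,Y)\big]\le\nu(g^2)+2\sqrt{\bar k}\cdot{\rm drift}.\tag{9}$$

*(a)* Here $\nu(g^2)\le A\cdot{\rm gap}$, so $\omega(t)\le(A+2\sqrt{\bar k})t$, which gives the bound on $\rho$.

A Matérn kernel has spectral probability density $p(v)\propto(a^2+|v|^2)^{-\tau}$ with $\tau>d/2$. The Laplace kernel is the case $\tau=(d+1)/2$. In the convolution $p*p(v)$, one of the two arguments has norm at least $|v|/2$. Thus
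$$p*p(v)\le2p(v/2)\le2\cdot4^\tau p(v).$$
Since $p*p$ is the spectral density of $k^2$, Theorem A.2 gives the hypothesis of (a) on any subset of $\mathbb R^d$.

*(b)* By Arzelà–Ascoli, $\{g^2:\|g\|\le1\}$ is precompact in $C(\mathcal Z)$. For each $\eta>0$, finitely many elements of $\mathcal H_k$ therefore approximate all of it uniformly within $\eta$. Eq. (9) gives $\omega(t)\le2\eta+C_\eta t$, so $\omega(t)\to0$ as $t\to0$. Hence $\rho^2\le u\,\omega(\sqrt u)=o(u)$.

*(c)* The spectral measures of $k$ and $k^2$ are $N(0,I)$ and $N(0,2I)$. On $|v|\le r$, the density of the second is at most $e^{r^2/4}$ times that of the first. Also $|\hat\nu|\le2$. So if ${\rm gap}\le t$ and $r\ge1$, Theorem A.2 gives
$$\nu(g^2)^2\le C\,\mathbb E_{v\sim N(0,2I)}|\hat\nu(v)|^2\le C_d\big(e^{r^2/4}t^2+r^de^{-r^2/4}\big).$$
Taking $e^{r^2/4}=1/t$ yields $\omega(t)\le C_d\sqrt t\,\log^{d/4}(1/t)$ for small $t$.

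Conversely, take independent $X\sim\mu_{\rm ev}$ and $Y\sim\mu_{\rm od}$ in Lemma A.6. The drift is zero by symmetry, the gap is $O(e^{-\xi^2})$, and $V\ge\alpha^2/2$. Thus $\omega(t)\ge C^{-1}\sqrt t\,\log^{-5/2}(1/t)$. Insert both estimates into Eq. (2) and use $u\le\rho\le\sqrt u$.

*(d)* Let $Y$ be uniform on two points that nearly attain the diameter, and let $X$ be their midpoint. Drift and gap vanish, and $V$ can be made arbitrarily close to $1/4$. So $\omega\ge1/4$. ∎

**Proof of Theorem 5.2.** All entries except the Gaussian lower bound follow from Theorem 4.3 and Proposition 5.1. For the linear kernel, $\sqrt n\,\rho\ge\frac12\sqrt{\log(1/\delta)}$, so Theorem 4.3(b) applies once $\delta_0$ is small.

*Parameters.* For the Gaussian kernel, put $p=1/(64c)$. Apply Lemma A.6 with the large solution $\xi$ of $e^{-3\xi^2/4}=\xi^{-3}n^{-1/2}$, and set $\theta_0=p\,g(y_1)/\sqrt n$. Then
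$$\xi^2\asymp\log n,\qquad\theta_0\asymp n^{-2/3}(\log n)^{-7/4},\qquad e^{-\xi^2}+q/n=o(\theta_0).$$

*The chain.* Split the indices $|j|\le q$ into three classes: even, $1\bmod4$, and $3\bmod4$. The states are a symbol $*$ and the pairs $(i,j)$ of indices in the same class. Set $\phi(*)=y_0$ and $\phi(i,j)=y_i$.

State $(i,j)$ moves deterministically to $(j,j)$. State $*$ moves to $(1,1)$ with probability $p(1+n^{-1/2})/2$, moves to $(-1,-1)$ with probability $p(1-n^{-1/2})/2$, and otherwise stays.

We have $PG-G=\theta_0$ at $*$, and $|PG-G|\le2e^{-\xi^2}$ elsewhere. So for large $n$, $e(*)=0$ and $0\le e\le2\theta_0$. Apply Lemma A.5 with any $p_0$ and with $\epsilon=o(\theta_0)$.

*First phase of logging.* Query $*$ repeatedly. Let $U_t$ be the number of moves to $(1,1)$ minus the number of moves to $(-1,-1)$ after $t$ queries. Put $n_1=\lceil(1-8p)n\rceil$ and $n_2=\lfloor(1-4p)n\rfloor$. Stop at the first $t\in[n_1,n_2]$ with $U_t=0$, and let $Z$ be the total number of moves so far. Call the phase successful if such a $t$ exists and $Z\le2pn$. After a failure, complete the log arbitrarily.

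Consider the walk continued to time $n_2$. By the central limit theorem, $(U_{n_1},U_{n_2}-U_{n_1})/\sqrt n$ converges to a pair of independent nondegenerate normal variables whose law depends only on $p$. The event $U_{n_1}<0<U_{n_2}$ forces a zero, since the steps lie in $\{-1,0,1\}$. Also, the number of moves up to time $n_2$ is at most $2pn$ with probability tending to one. For large $n$, success therefore has probability above some $\delta_0(c)>0$.

*Second phase.* After a success, at least $2Z$ queries remain. Make the following queries:

- $Z$ queries of states $(j,0)$ with $j$ even, with counts within $1$ of $Z\mu_{\rm ev}(y_j)$;
- $Z/2$ queries of states $(1,j)$ with $j\equiv1\pmod4$, with counts within $1$ of $Z\mu_{\rm od}(y_j)$;
- $Z/2$ queries of states $(-1,j)$ with $j\equiv3\pmod4$, with counts within $1$ of $Z\mu_{\rm od}(y_j)$.

This is possible because $Z$ is even and each odd class has $\mu_{\rm od}$-mass $1/2$. Spend all remaining queries on $(0,0)$. The log satisfies Assumption 2.

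*The objective.* The first phase contributes $\frac Z2(k_{y_1}+k_{y_{-1}})-Zk_{y_0}$ to $\sum_i(k_{z_i'}-k_{z_i})$. The second phase cancels this contribution and leaves
$$Z\big(\mathbb E_{\mu_{\rm od}}k_z-\mathbb E_{\mu_{\rm ev}}k_z\big)$$
plus a rounding error of norm $O(q)$. Hence $\widehat{\rm IPM}=O(e^{-\xi^2}+q/n+\epsilon)=o(\theta_0)$.

At most $8pn$ queries differ from $*$, so $\widehat L\le16p\theta_0+2\epsilon$. For large $n$, success therefore implies $\widehat S\le\theta_0/(2c)$. It follows that ${\rm Rem}_k(n,\delta,c)\ge\theta_0/2$. ∎

**Proof of Corollary 5.3.** The product $B(A+2\sqrt{\bar k})$ is unchanged by rescaling $k$. Eq. (4) with $c=2$ and Proposition 5.1(a) therefore give the remainder $20(A+2\sqrt{\bar k})Bu$.

*(a)* The spectral density of $e^{-a|z|}$ is $c_d\,a\,(a^2+|v|^2)^{-(d+1)/2}$. Doubling $a$ at most doubles it, so $2k-k^2$ is positive semidefinite. By Theorem A.2 we may take $A=\sqrt2$, and $20(\sqrt2+2)<69$.

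*(b)* Since $k_*-k$ is positive semidefinite, Assumption 1 holds for $k_*$ with the same $B$. The coefficient of $k^j$ in $k_*^2$ is
$$\frac1{j^2}\sum_{0<i<j}\Big(\frac1i+\frac1{j-i}\Big)^2\le\frac{2\pi^2}{3j^2}<\frac7{j^2}.$$
So $7k_*-k_*^2$ is positive semidefinite, and we may take $A=\sqrt7$. Finally, $\bar k_*\le\pi^2/6$ and $20(\sqrt7+2\pi/\sqrt6)<105$. ∎
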